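# Optimal Basis Path Set in Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract:** A basis path set generates every input-output path of a neural network by path additions and path removals. Known algorithms find such a set, but do not guarantee that it is better than any other. This paper measures a basis path set by the number of operations it needs, and gives a linear-time algorithm, DMBPS, together with lower bounds that hold for every basis path set. On any acyclic network, DMBPS represents all paths with coefficients $0,\pm1$. On fully connected networks without skipping edges, it exactly minimizes the mean number of operations when the widths are equal, at every depth, and also when the widths are unequal but large and comparable. With arbitrary skipping edges, it exactly minimizes the worst-case number once the widths are at least $5/2$ times the depth, and its mean is always within a factor 2 of the minimum.

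## 1 Introduction

The G-SGD algorithm [2] trains a ReLU network through the values of a small set of basis paths. The value of a path is the product of its weights, so each path addition or removal becomes one multiplication or division of basis values. The number of operations that a path needs is therefore the length of the formula for its value. Increased by one, it is also the worst-case factor by which small relative errors in the basis values are amplified.

Zhu, Meng, Chen and Ma [1] posed the search for a basis path set as a graph problem. Their main theorem says that Algorithm HBPS finds one, provided that the independent substructure paths of the network share no edge. Algorithm DEAH [3] was designed to remove this restriction for fully connected networks. For any acyclic network with $m$ edges and $H$ hidden nodes, the paths are known to have rank $m-H$ [4,5], which is a form of the cyclomatic number [6]. Bases with all coefficients in $[-1,1]$, called barycentric spanners, always exist [7,8], and Dadi et al. [9] construct one in polynomial time. We do not claim these facts as new.

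These results do not say which basis path set needs the fewest operations. Work on minimum cycle bases [10,11] minimizes the length of the basis elements, which is a different objective. The worst-case form of our objective corresponds to the norm of an interpolation projector, studied for cubes and balls in [12]. To our knowledge, neither the mean nor the worst-case optimum was known for neural networks.

This paper strengthens the theorem of [1] from finding a basis path set to finding an optimal one. Theorem 1 makes three contributions, stated here for depth $L$ and layer widths $d_0,\dots,d_L\ge2$.

1) Without skipping edges, the minimum over all basis path sets of the mean number of operations is exactly
$$\Phi=2\sum_{l=1}^{L-1}\Big(1-\frac1{d_{l-1}}\Big)\Big(1-\frac1{d_{l+1}}\Big)$$
if the widths are equal, or $L\le3$, or the widths satisfy an explicit inequality. Some hypothesis of this kind is necessary.

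2) With any pattern of skipping edges and smallest width $d\ge5L/2$, the minimum worst-case number of operations is exactly $2(L-1)$.

3) One linear-time algorithm attains both minima. With skipping edges its mean is within a factor 2 of the minimum, and the factor tends to 1 as $L/d\to0$. On every acyclic network it returns a barycentric spanner with integer coefficients.

Like the constructions in [1,2], the algorithm completes each edge by a fixed prefix and a fixed suffix. It additionally keeps the edges of the prefixes apart from those of the suffixes. The main work lies in the lower bounds.

## 2 Basic Knowledge

### 2.1 Networks and paths

**Definition 1** (network) A network $G=(V,E)$ is a finite directed acyclic graph without isolated nodes. Parallel edges are allowed. Sources are inputs, sinks are outputs, and the other $H$ nodes are hidden. We put $m=|E|$ and write $P$ for the set of input-output paths.

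We identify a path with its incidence vector in $\mathbb R^E$, and write $W$ for the span of $P$. Sums over $v$ always run over hidden nodes.

For hidden $v$, let $\partial_v\in\mathbb R^E$ be $1$ on edges entering $v$, $-1$ on edges leaving $v$, and $0$ elsewhere. These vectors are orthogonal to $W$. They are also independent: in a nontrivial combination, take the topologically first $v$ with a nonzero coefficient, and look at an edge entering it.

**Definition 2** (fully connected network) A fully connected network has layers $O^0,\dots,O^L$, with $L\ge2$ and widths $d_l=|O^l|\ge2$. Consecutive layers are completely joined. Any other two layers are either completely joined, by skipping edges, or not joined. Edges point to the higher layer and are not repeated. The network is *plain* if it has no skipping edges. We put $d=\min_l d_l$.

### 2.2 Basis path set and its cost

**Definition 3** (basis path set) A set $B\subseteq P$ is a basis path set if it is linearly independent and every $p\in P$ can be written as
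$$p=\sum_{b\in B}\lambda_b(p)\,b,\qquad \lambda_b(p)\in\mathbb Z .$$

Integer coefficients express the path additions and removals of [1]. Independence is understood linearly, as in [2,14]. Such sets always exist by Theorem 1, so they are exactly the smallest sets from which all paths can be reached.

A *path function* is a function $\lambda(p)=\sum_{e\in p}c(e)$ with real edge weights $c$, that is, the restriction to $P$ of a linear form. Each $\lambda_b$ is a path function. So is the constant $1$, with weight $1$ on the edges leaving inputs. Hence $\sum_b\lambda_b(p)=1$. We write $t^\pm=\max(\pm t,0)$.

**Definition 4** (cost) The cost of $p$ is the number of additions and removals in its representation:
$$\operatorname{cost}_B(p)=\sum_b|\lambda_b(p)|-1=2\sum_b\lambda_b(p)^- .$$
Its mean under a distribution $\mu$ on $P$ is $C_\mu(B)$. For the uniform distribution we write $C(B)$.

### 2.3 Markov distributions on paths

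**Definition 5** (Markov distribution) A distribution $\mu$ with full support on $P$ is Markov if, given that the path visits a hidden node, its parts before and after that node are independent. The probabilities of using $e$ and of visiting $v$ are denoted by $\mu(e)$ and $\mu(v)$.

The uniform distribution is Markov. For it, let $\alpha_v$ be the largest value of $\mu(e)/\mu(v)$ over edges entering $v$, and $\beta_v$ the largest value over edges leaving $v$.

**Definition 6** ($D$-regular network) A network is $D$-regular if every hidden node has in-degree and out-degree $D\ge2$. Let $k$ be the number of edges leaving inputs. The *walk distribution* picks one of these edges uniformly, and then picks each next edge uniformly.

A $D$-regular network may be sparse and need not be layered. The walk distribution is Markov, and induction in topological order gives $\mu(e)=1/k$ and $\mu(v)=D/k$. A plain network with all widths equal to $d$ is $d$-regular, and its walk distribution is uniform.

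## 3 Cost of Basis Path Representation

We first construct basis path sets whose cost is explicit (Lemma 1). We then bound the cost of an arbitrary basis path set in two ways. Lemmas 2 and 3 lose nothing with depth, while Lemmas 4 and 5 are sharp for wide networks.

**Definition 7** (disjoint marking) A disjoint marking chooses for each hidden node $v$ an entering edge $\operatorname{in}(v)$ and a leaving edge $\operatorname{out}(v)$, so that these $2H$ edges are all distinct.

Let $\operatorname{pre}(v)$ be the partial path from an input to $v$ obtained by following in-marks backwards. Let $\operatorname{suf}(v)$ follow out-marks from $v$ to an output. The prefix of an input and the suffix of an output are empty. For an edge $e=(u,w)$ and a hidden node $v$, put
$$b_e=\operatorname{pre}(u)+e+\operatorname{suf}(w),\qquad b_v=\operatorname{pre}(v)+\operatorname{suf}(v).$$

**Lemma 1** If all hidden nodes have in-degree and out-degree at least 2, a disjoint marking can be found in time $O(m)$. For any disjoint marking,
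$$B^*=\{b_e: e\text{ unmarked}\}\cup\{b_v: v\text{ hidden}\}$$
is a basis path set of cardinality $m-H$ with coefficients in $\{0,\pm1\}$. The cost of $p$ is twice the number of hidden nodes $v$ on $p$ such that $p$ uses neither $\operatorname{in}(v)$ nor $\operatorname{out}(v)$.

**Proof:** Split each hidden node into two nodes, one keeping its entering edges and one keeping its leaving edges. Merge all inputs and outputs into one root, and forget directions. We must give each non-root node its own incident edge.

Take a spanning tree of each component. In the component of the root, give each other node the edge to its parent. Every other component has minimum degree at least 2, so it has a non-tree edge. Give that edge to one of its ends, root the tree there, and give the remaining nodes their parent edges. This takes linear time.

For any path $p$, the definitions give $p=\sum_{e\in p}b_e-\sum_{v\in p}b_v$. Moreover $b_{\operatorname{in}(v)}=b_v=b_{\operatorname{out}(v)}$. Since the marks are distinct,
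$$p=\sum_{e\text{ unmarked}}\mathbf 1[e\in p]\,b_e+\sum_v\big(\mathbf 1[\operatorname{in}(v)\in p]+\mathbf 1[\operatorname{out}(v)\in p]-\mathbf 1[v\in p]\big)\,b_v. \tag{1}$$
Call these coefficients $\lambda_e(p)$ and $\lambda_v(p)$.

To prove independence, evaluate them on the listed paths. For unmarked $e$, the only unmarked edge of $b_e$ is $e$, and $b_v$ has no unmarked edge. Also $\lambda_v(b_v)=1$. In every other case where a hidden node $w$ lies on a listed path, it lies on the prefix or on the suffix. On the prefix, it is entered by $\operatorname{in}(w)$ and left by an in-mark or an unmarked edge, which cannot be $\operatorname{out}(w)$. So $\lambda_w=0$ there, and the suffix is symmetric.

The evaluation matrix is thus the identity, and the $(m-2H)+H$ listed paths are independent. The remaining claims can be read from (1). ∎

In particular, $\dim W=m-H$ for fully connected and for $D$-regular networks. For Markov $\mu$, Lemma 1 gives
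$$C_\mu(B^*)=2\sum_v\mu(v)\Big(1-\frac{\mu(\operatorname{in}(v))}{\mu(v)}\Big)\Big(1-\frac{\mu(\operatorname{out}(v))}{\mu(v)}\Big). \tag{2}$$

A path function can be positive on very few paths. The next lemma shows that it must then be negative on many.

**Lemma 2** Let $\mu$ be Markov and $\kappa\ge1$. Suppose that $(\kappa+1)\mu(e)\le\mu(u)$ whenever an edge $e$ leaves a hidden node $u$. Let $\varphi(t)$ be $\kappa$ for $t>0$, $0$ for $t=0$, and $1$ for $t<0$. Then every path function $\lambda$ is given by edge weights $c$ such that
$$\mu(e)\,\varphi(c(e))\le\mathbb E\,\varphi(\lambda)\qquad\text{for all }e\in E .$$

**Proof:** Start from any weights $c$ for $\lambda$. Let $A_u$ be the weight of the part of a random path before $u$, conditioned on visiting $u$.

For hidden $v$, choose $t_v$ minimizing $\mathbb E\varphi(A_v-t)$. This function of $t$ takes finitely many values, so a minimizer exists. Put $t_u=0$ at inputs and outputs. Replace $c(e)$ by $c(e)+t_u-t_w$ on each edge $e=(u,w)$. This preserves $\lambda$ and shifts $A_v$ by $-t_v$. For the new weights,
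$$\mathbb E\varphi(A_v+t)\ge\mathbb E\varphi(A_v)\qquad\text{for all hidden }v\text{ and all real }t. \tag{3}$$

For an edge $e$ leaving $u$, put $F(e)=\mu(e)\,\mathbb E\varphi(A_u+c(e))\ge0$. By the Markov property, the total of $F$ entering a hidden node $v$ is $\mu(v)\mathbb E\varphi(A_v)$, and the total entering the outputs is $\mathbb E\varphi(\lambda)$. By (3), the total leaving $v$ is at least the total entering $v$. Fix a non-output node $u$, and sum this inequality over all hidden nodes after $u$ in a topological order. Edges between these nodes cancel, and every edge leaving $u$ enters one of them or an output. Hence
$$\sum_{e'\text{ leaving }u}F(e')\le\mathbb E\varphi(\lambda). \tag{4}$$

Let $e$ leave $u$. If $u$ is an input, then $F(e)=\mu(e)\varphi(c(e))$ and we are done. Otherwise put $z=\Pr[A_u=0]$. Then $F(e)\ge z\mu(e)\varphi(c(e))$. By (3), the other edges leaving $u$ contribute at least
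$$(\mu(u)-\mu(e))\,\mathbb E\varphi(A_u)\ge\kappa\mu(e)(1-z)\ge(1-z)\mu(e)\varphi(c(e)).$$
Adding the two bounds and using (4) proves the lemma. ∎

**Lemma 3** Let $B$ be any basis path set of $G$.

(i) If $G$ is $D$-regular and $\mu$ is the walk distribution, then $C_\mu(B)\ge 2H(D-1)^2/(Dk)$.

(ii) If $G$ is fully connected and $\mu$ is uniform, then $C(B)\ge\sum_v\mu(v)\big(1-\max(\alpha_v,\beta_v)\big)$.

**Proof:** (i) Apply Lemma 2 to $\lambda_b$ with $\kappa=D-1$. Since $\lambda_b(b)=1$, some edge has positive weight. As $\lambda_b$ takes integer values,
$$(D-1)\,\mathbb E\lambda_b^++\mathbb E\lambda_b^-\ \ge\ \mathbb E\varphi(\lambda_b)\ \ge\ \frac{D-1}{k}.$$
Let $s=\sum_b\mathbb E\lambda_b^-=C_\mu(B)/2$, so that $\sum_b\mathbb E\lambda_b^+=1+s$. There are $m-H=k+(D-1)H$ basis paths. Summing over them gives
$$(D-1)(1+s)+s\ge(D-1)+\frac{(D-1)^2H}{k},$$
which is the claim.

(ii) All widths are at least 2, so for each edge there is another edge with the same tail and the same probability. Thus Lemma 2 applies with $\kappa=1$. It gives weights $c_b$ for $\lambda_b$ such that $\Pr[\lambda_b\ne0]\ge\mu(e)$ whenever $c_b(e)\neq0$.

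The $m$ vectors $c_b$ and $\partial_v$ are independent. Indeed, pairing a vanishing combination with a basis path $b$ shows that the coefficient of $c_b$ is zero, and the $\partial_v$ are independent. A nonzero term in their determinant assigns to these vectors distinct edges $e_b$ and $e_v$, exhausting $E$, with $c_b(e_b)\ne0$ and $e_v$ incident to $v$. Therefore
$$1+C(B)\ge\sum_b\Pr[\lambda_b\ne0]\ge\sum_{e\in E}\mu(e)-\sum_v\mu(e_v).$$
Each path has one more edge than it has hidden nodes, so $\sum_e\mu(e)=1+\sum_v\mu(v)$. Finally, $\mu(e_v)\le\mu(v)\max(\alpha_v,\beta_v)$. ∎

The second method averages over symmetries of the network, an idea familiar from Rudin's work on projections [13]. Let $G$ be fully connected and label $O^l$ by $\mathbb Z_{d_l}$. The paths without skipping edges then form the group $\Gamma=\prod_l\mathbb Z_{d_l}$, whose addition we write as $\oplus$.

For $q\in P$, let $\hat q\in\Gamma$ keep the nodes of $q$ and fill each skipped layer with an independent uniform node. For $g\in\Gamma$, put $S(g)=\{l:g_l=0\}$. For $S\subseteq\{0,\dots,L\}$, put
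$$K(S)=\sum_{l:\ \{l-1,l\}\subseteq S}d_{l-1}d_l\ -\sum_{l\in S,\ 0<l<L}d_l .$$

**Lemma 4** For every basis path set $B$ of a fully connected network and every $g\in\Gamma$,
$$\sum_{b\in B}\mathbb E\,\lambda_b(\hat b\oplus g)=K(S(g)).$$

**Proof:** Let $E_0$ be the set of non-skipping edges, and let $W_0\subseteq\mathbb R^{E_0}$ be the span of $\Gamma$. We first show that the mean incidence vector $\mathbb E\hat q$ depends linearly on $q$.

For $u\in O^l$ we have $\Pr[u\in\hat q]=1/d_l+y_u(q)$, where
$$y_u(q)=\mathbf 1[u\in q]-\mathbf 1[q\text{ meets }O^l]/d_l$$
is a path function. An edge $(u,w)$ from $O^{l-1}$ to $O^l$ lies on $\hat q$ with probability $(1/d_{l-1}+y_u)(1/d_l+y_w)$. The product $y_uy_w$ vanishes unless $q$ has an edge between these two layers, and in that case it is determined by that edge. So it is a path function too. Hence $q\mapsto\mathbb E\hat q$ extends to a linear map $R:W\to W_0$, which is the identity on $W_0$.

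Translation by $g$ permutes $E_0$. Call the resulting linear map $\tau$. The sum in the lemma is the trace of $\tau R$ on $W$, computed in the basis $B$. Since $\tau R$ maps $W$ into $W_0$ and equals $\tau$ on $W_0$, this is the trace of $\tau$ on $W_0$.

The map $x\mapsto(\langle\partial_v,x\rangle)_v$ from $\mathbb R^{E_0}$ to $\mathbb R^H$ is onto and commutes with translation. Its kernel is $W_0$, because $\dim W_0=|E_0|-H$ by Lemma 1. So the trace on $W_0$ is the number of edges of $E_0$ fixed by the translation, minus the number of fixed hidden nodes. This is $K(S(g))$. ∎

For a fully connected network, put
$$\varepsilon=\sum_{l=1}^L\frac1{d_{l-1}d_l},\qquad M=\max_{1\le l\le L} d_{l-1}d_l,\qquad h=\min_{0<l<L}d_l,\qquad \pi=\prod_{l=0}^L\Big(1-\frac1{d_l}\Big).$$

**Lemma 5** Let $B$ be any basis path set of a fully connected network.

(i) The mean of $\operatorname{cost}_B$ over $\Gamma$ is at least $(1-\varepsilon)\Phi$. If $L\le3$, it is at least $\Phi$.

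(ii) If the network is plain and $h\pi\ge2M\varepsilon$, then $C(B)\ge\Phi$.

**Proof:** (i) Take $g$ uniform in $\Gamma$. Then $S=S(g)$ contains each $l$ independently with probability $1/d_l$. Call $S$ *sparse* if it contains no two consecutive indices. Call $l$ *isolated* if $l\in S$ and $l\pm1\notin S$. For $0<l<L$, put
$$n_l=\Pr[l\text{ isolated}],\qquad \delta_l=\Pr[l\text{ isolated and }S\text{ not sparse}].$$
Sums involving $n_l$ or $\delta_l$ run over $0<l<L$. We have $\Phi=2\sum_l d_ln_l$ and
$$-\mathbb E\big[K(S)\,\mathbf 1[S\text{ sparse}]\big]=\sum_l d_l(n_l-\delta_l). \tag{5}$$

If $l$ is isolated, any consecutive pair in $S$ avoids $\{l-1,l,l+1\}$. Independence and a union bound give $\delta_l\le\varepsilon n_l$. For $L\le3$ no such pair exists, so $\delta_l=0$.

For each $b$, the path $\hat b\oplus g$ is uniform in $\Gamma$. By Lemma 4, half the mean cost over $\Gamma$ is
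$$\sum_b\mathbb E\,\lambda_b(\hat b\oplus g)^-\ \ge\ \mathbb E\,K(S)^-\ \ge\ \sum_l d_l(n_l-\delta_l).$$
This proves (i).

(ii) We use integrality to recover the lost term $\sum_l d_l\delta_l$. Choose $r\in\Gamma$ uniformly among the elements with no zero coordinate, independently of $S$. Let $g_S$ be $0$ on $S$ and agree with $r$ elsewhere. Then $g_S$ is uniform in $\Gamma$.

Fix $r$ and put $f_b(S)=\lambda_b(b\oplus g_S)$. It suffices to prove $\sum_b\mathbb E f_b^-\ge\Phi/2$, with expectation over $S$. The network is plain, so $\hat b=b$, and Lemma 4 gives $\sum_bf_b=K$.

Each $f=f_b$ takes integer values and equals $\lambda_b(b)=1$ on the full index set. With $z_l=\mathbf 1[l\in S]$, it is a linear combination of the monomials $1$, $z_l$ and $z_{l-1}z_l$. Thus it is determined by its values on the empty set, the singletons and the consecutive pairs. Checking each monomial gives
$$1=f(\{0,\dots,L\})=\sum_{l=1}^Lf(\{l-1,l\})-\sum_{l=1}^{L-1}f(\{l\}). \tag{6}$$

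Let $T(S)$ be $1/2$ on $\emptyset$, $\{0\}$ and $\{L\}$, be $1$ on all other sparse sets, and be $0$ on sets that are not sparse. Put
$$\Delta(f)=\mathbb E[f^-+Tf]=\mathbb E[Tf^++(1-T)f^-]\ge0 .$$
We claim that
$$\Delta(f)\ge-\sum_l\delta_l\,f(\{l\}). \tag{7}$$
To prove this, consider the nonnegative integer
$$Z=|f(\emptyset)|+|f(\{0\})|+|f(\{L\})|+\sum_{l=1}^{L-1}f(\{l\})^++\sum_{l=1}^Lf(\{l-1,l\})^- .$$

*Case $Z\ge1$.* A given set $S$ has probability $\pi\prod_{l\in S}(d_l-1)^{-1}$. This is at least $\pi/M$ for a consecutive pair. It is at least $2\pi/M$ for a singleton or the empty set, because $M\ge2d_l$ for all $l$. Keeping only these sets in $\Delta(f)$ gives $\Delta(f)\ge\pi Z/M$.

By (6), $\sum_{l=1}^{L-1}f(\{l\})^-\le1+Z\le2Z$. Also $\delta_l\le\varepsilon n_l\le\varepsilon/h$. So the right side of (7) is at most $2Z\varepsilon/h$, which is at most $\pi Z/M$ by hypothesis.

*Case $Z=0$.* Now (6) writes $1$ as a sum of nonnegative integers, so one term is $1$ and all the others vanish. If that term is $f(\{l-1,l\})$, the right side of (7) is zero. If it is $-f(\{l\})$, the known values force
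$$f=z_{l-1}z_l+z_lz_{l+1}-z_l .$$
Then $f=-1$ whenever $l$ is isolated, so $\Delta(f)\ge\delta_l$. This proves (7).

Finally, sum (7) over $b$. For $0<l<L$ we have $\sum_bf_b(\{l\})=K(\{l\})=-d_l$. Since $K$ vanishes on $\emptyset$, $\{0\}$ and $\{L\}$, the quantity $-\mathbb E[TK]$ equals (5). Therefore
$$\sum_b\mathbb Ef_b^-=\sum_b\Delta(f_b)-\mathbb E[TK]\ \ge\ \sum_ld_l\delta_l+\sum_ld_l(n_l-\delta_l)=\frac\Phi2 .$$
This proves (ii). ∎

## 4 Marking Algorithm to find the optimal basis path set

Formula (2) suggests marking the most probable edges. In a fully connected network these join consecutive layers, and a parity rule keeps the marks distinct. In a general network we first contract the hidden nodes that offer no choice. Below, $O^l_i$ is the node of $O^l$ with label $i\in\{0,\dots,d_l-1\}$.

**Algorithm DMBPS** (disjoint marking for basis path set)

**Input:** Network $G$, given with its layers if it is fully connected

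**Output:** Basis path set $B^*$, stored through its marking

*% Step 1. (Marking) %*

**If** $G$ is fully connected

- For each hidden node $O^l_i$, set $\operatorname{in}(O^l_i)=(O^{l-1}_{i\bmod2},\,O^l_i)$ and $\operatorname{out}(O^l_i)=(O^l_i,\,O^{l+1}_{(i+1)\bmod2})$.

**Else**

- Contract the entering edge of every hidden node of in-degree 1.
- In the result, contract the leaving edge of every hidden node of out-degree 1.
- Find a disjoint marking of the contracted network by Lemma 1.

**End If**

*% Step 2. (Basis paths) %*

Output $B^*=\{b_e:e\text{ unmarked}\}\cup\{b_v:v\text{ hidden}\}$ for the marked network, with any contracted edges restored to these paths.

**Theorem 1** Let $B^*$ be the output of Algorithm DMBPS on $G$, and let $B$ range over all basis path sets of $G$.

(a) For every network, the algorithm runs in time $O(m)$, and $B^*$ is a basis path set of cardinality $m-H$. A path with $\ell$ edges has coefficients in $\{0,\pm1\}$ and cost at most $2(\ell-1)$. Its nonzero coefficients can be listed in time $O(\ell)$.

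(b) Let $G$ be plain. If all widths are equal, or $L\le3$, or $h\pi\ge2M\varepsilon$, then
$$\min_BC(B)=C(B^*)=2\sum_{l=1}^{L-1}\Big(1-\frac1{d_{l-1}}\Big)\Big(1-\frac1{d_{l+1}}\Big).$$

(c) Let $G$ be fully connected, with any pattern of skipping edges. Then
$$\min_BC(B)\ \ge\ \max\Big\{\frac12,\ 1-\frac{L+2}{d}\Big\}\,C(B^*).$$
If $d\ge5L/2$, then also
$$\min_B\max_{p\in P}\operatorname{cost}_B(p)=\max_{p\in P}\operatorname{cost}_{B^*}(p)=2(L-1).$$

(d) Let $G$ be $D$-regular, with walk distribution $\mu$. Then
$$\min_BC_\mu(B)=C_\mu(B^*)=\frac{2H(D-1)^2}{Dk}.$$

**Proof:** (a) Under the parity rule, in-marks have distinct heads and join labels of equal parity. Out-marks have distinct tails and join labels of opposite parity. So the marking is disjoint, and Lemma 1 applies.

In the general case, consider contracting the only edge entering a hidden node. This preserves acyclicity and $m-H$, and gives a bijection of paths that lengthens none of them. It also preserves all linear relations among paths, because on $W$ the deleted coordinate is the sum of the coordinates of the edges leaving that node. Contracting an only leaving edge is symmetric.

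The first round of contractions does not change the in-degrees of the surviving nodes. The second round does not change their out-degrees and does not lower their in-degrees. So Lemma 1 applies to the result. Each round contracts a forest and takes linear time. The nonzero coefficients of a path are read from (1) in one scan.

(d) Substituting $\mu(e)=1/k$ and $\mu(v)=D/k$ in (2) gives the stated value. Lemma 3(i) gives the matching lower bound.

(b) In a plain network, the two conditional probabilities in (2) at a node of $O^l$ are $1/d_{l-1}$ and $1/d_{l+1}$. Hence $C(B^*)=\Phi$. Optimality follows from (d) for equal widths, from Lemma 5(i) for $L\le3$, and from Lemma 5(ii) in the third case.

(c) Under the uniform distribution, the probability of an edge entering a given node is proportional to the number of partial paths from the inputs to its tail. This number depends only on the layer of the tail, and it does not decrease with the layer. Thus $\operatorname{in}(v)$ is a most probable entering edge. Symmetrically, $\operatorname{out}(v)$ is a most probable leaving edge. By (2) and Lemma 3(ii),
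$$C(B^*)=2\sum_v\mu(v)(1-\alpha_v)(1-\beta_v)\le2\sum_v\mu(v)\big(1-\max(\alpha_v,\beta_v)\big)\le2C(B).$$

Next, $\varepsilon\le L/d^2$ and $2(L-1)(1-2/d)\le\Phi\le 2(L-1)$. By Lemma 5(i), the mean of $\operatorname{cost}_B$ over $\Gamma$ is at least
$$2(L-1)\Big(1-\frac2d-\frac L{d^2}\Big). \tag{8}$$
At each hidden layer a path either chooses a node or skips the layer. Hence
$$\frac{|\Gamma|}{|P|}\ge\prod_{l=1}^{L-1}\frac{d_l}{d_l+1}\ge1-\frac{L-1}{d}.$$
For $d\ge L+2$, this and (8) give
$$C(B)\ge2(L-1)\Big(1-\frac{L-1}{d}\Big)\Big(1-\frac3d\Big)\ge\Big(1-\frac{L+2}d\Big)C(B^*),$$
where we used $C(B^*)\le2(L-1)$ from (a). For $d<L+2$ this bound is trivial.

If $d\ge5L/2$, then $(L-1)(2/d+L/d^2)<4/5+4/25<1$. By (8), some path has cost greater than $2(L-2)$ with respect to $B$. Costs are even, so this path has cost at least $2(L-1)$. Part (a) gives the matching upper bound. ∎

The third condition in (b) holds if all widths lie in $[d,\rho d]$ and $d\ge4\rho^2L$, since then $h\pi\ge d-L-1$ and $M\varepsilon\le\rho^2L$. It also allows a narrow output layer. For 784 inputs, 200 hidden layers of width 1000 and 10 outputs, we have $h\pi>730$ and $2M\varepsilon<601$.

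Theorem 1 contains the cardinality formula of [1]. If the paths of a maximal independent substructure path set are edge-disjoint, then every substructure path is one of them. No two of them meet at a hidden layer, since switching there would create a new one. So the substructures $G_r$ share only inputs and outputs, and $m-H=\sum_r(m_r-H_r)$. In this situation every basis path set splits over the $G_r$. Running DMBPS on each of them therefore minimizes the mean cost of the whole network, whenever each $G_r$ with a hidden layer satisfies (b).

The last result shows that (b) needs a hypothesis, and that the constant $1/2$ in (c) cannot be raised for this algorithm.

**Proposition 1** Fix $d\ge3$, and let $G$ be plain with $d_0=L$ and $d_1=\dots=d_L=d$. As $L\to\infty$,
$$\frac{C(B^*)}{\min_BC(B)}\longrightarrow2\Big(1-\frac1d\Big).$$

**Proof:** We have $C(B^*)=\Phi=2(1-1/d)^2L+O(1)$. For $L\ge d$, Lemma 3(ii) gives $C(B)\ge(1-1/d)(L-1)$ for every $B$. It remains to construct $B$ with $C(B)\le(1-1/d)L+O(\sqrt L)$. Constants may depend on $d$, and we assume $L\ge3d^2$.

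Write paths as words $(p_0,\dots,p_L)$, ignoring position $L+1$ wherever it is mentioned. For $2\le l\le L$, take a word with $(i,0,0)$ in positions $l-1,l,l+1$, and change position $l$ to $j$. The change $y_l(i,j)$ in its incidence vector does not depend on the other positions, and $y_l(i,0)=0$. Filling in a word from left to right gives
$$p=(p_0,p_1,0,\dots,0)+\sum_{l=2}^Ly_l(p_{l-1},p_l). \tag{9}$$

For $i,j\in\mathbb Z_d$ with $j\ne0$, and $t\in\mathbb Z_3$, define an anchor path $a_{ijt}$. For each $2\le l\le L$ with $l\equiv t\pmod 3$, its positions $l-1,l,l+1$ hold $(i,j,0)$ if $l$ is even and $(i,0,0)$ if $l$ is odd. Different anchors start at different inputs. All remaining positions hold $0$.

For such $l$, let $q_{ijl}$ be $a_{ijt}$ with position $l$ switched between $j$ and $0$. Then
$$y_l(i,j)=(-1)^l(a_{ijt}-q_{ijl}). \tag{10}$$

Let $B$ consist of all anchors, all $q_{ijl}$, and those words $(p_0,p_1,0,\dots,0)$ whose first edge lies on no anchor. This list has $Ld+(L-1)d(d-1)=m-H$ members. By (10) it generates every $y_l(i,j)$ over the integers. Applying (9) to the anchors recovers the omitted words, and then (9) gives every path with cost at most $4L$. Since $\dim W=m-H$, the list is a basis path set.

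A uniform path starts at the input of an anchor with probability at most $3d^2/L$, so such paths contribute $O(1)$ to $C(B)$. For all other paths, (9) and (10) give the representation directly. The $q_{ijl}$ contribute at most $(1-1/d)L$ on average. The coefficient of $a_{ijt}$ is
$$\sum_{l\equiv t\ (\mathrm{mod}\ 3)}(-1)^l\,\mathbf 1[p_{l-1}=i,\ p_l=j].$$
Its terms are independent and alternate in sign, so it has mean $O(1)$ and variance at most $L$. The fewer than $3d^2$ anchors therefore contribute $O(\sqrt L)$. ∎

## 5 Conclusion

A disjoint marking yields, in linear time, a basis path set with coefficients $0,\pm1$ in any acyclic network. We have proved that no basis path set has smaller mean cost in plain networks of equal width or in sufficiently wide plain networks with comparable widths. The same holds in $D$-regular networks under the walk distribution. In wide fully connected networks with arbitrary skipping edges, no basis path set has smaller worst-case cost.

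Two questions remain open. For general patterns of skipping edges, the minimum mean cost is determined here only up to the factor in Theorem 1(c). For plain networks with unequal widths, the exact boundary between Theorem 1(b) and the behavior in Proposition 1 is not known.

## Appendix A

Table 1: Notations

| Notation | Description |
|---|---|
| $m$, $H$ | numbers of edges and of hidden nodes |
| $P$, $W$ | set of input-output paths, and its linear span |
| $L$, $d_l$ | depth, and width of layer $O^l$ |
| $d$, $h$ | smallest width, and smallest hidden width |
| $\lambda_b(p)$ | coefficient of basis path $b$ in path $p$ |
| $\operatorname{cost}_B(p)$ | number of additions and removals representing $p$ |
| $C(B)$, $C_\mu(B)$ | mean cost under the uniform distribution, and under $\mu$ |
| $\alpha_v$, $\beta_v$ | largest conditional probabilities of an edge entering and leaving $v$ |
| $D$, $k$ | hidden degree and number of input edges of a $D$-regular network |
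| $B^*$ | basis path set of a disjoint marking |
| $\Gamma$ | group of paths without skipping edges |
| $\varepsilon$, $M$, $\pi$ | $\sum_l(d_{l-1}d_l)^{-1}$, $\max_l d_{l-1}d_l$, $\prod_l(1-1/d_l)$ |
| $\Phi$ | $2\sum_{l=1}^{L-1}(1-1/d_{l-1})(1-1/d_{l+1})$ |
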